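\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
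\newcommand{\dett}{\operatorname{det}_2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Nonparametric Prior Learning from\\ One Measurement per Task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the learning of priors for inverse problems of partial differential equations from historical tasks whose true coefficients are never observed. For the Calder\'on problem in every dimension $d\ge2$, we prove that one noisy scalar measurement per task, taken with a random input, determines an arbitrary prior on a bounded set of smooth conductivities known near the boundary. No parametric or low-dimensional structure is assumed. In contrast, no fixed number of measurements suffices for Darcy flow with a fixed source, or for large resistor networks. The proof changes the boundary condition of a random equation at the price of a Fredholm determinant, and analyzes this determinant along Faddeev and Bukhgeim kernels. It follows that a PAC-Bayesian hyper-posterior is uniformly consistent, learns regular parametric families at the rate $n^{-1/2}$, and asymptotically attains the oracle Bayes risk on new tasks.
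\end{abstract}

\section{Introduction}

Bayesian inference for a coefficient of a partial differential equation (PDE) requires a prior measure on a function space \cite{Stuart}. When measurements are few, the answer depends heavily on that measure. In many applications the same kind of inverse problem is solved repeatedly, for different patients or different rock samples. The natural prior is then the law of the coefficient in the population, and in the spirit of empirical Bayes \cite{Robbins} one would like to learn it from past cases. The records of these cases contain no coefficients, only a few noisy and indirect measurements of each. We ask whether such records determine the prior at all. Two lines of research bear on this question.

The first line constructs learning methods. Jia, Meng, Xu and Yao \cite{Jia} extend PAC-Bayesian meta-learning \cite{Rothfuss} to PDE models and learn a hyper-posterior over priors from historical datasets. Their bounds control the error in predicting measurements, and leave open whether the law of the coefficient is recovered. Akyildiz, Girolami, Stuart and Vadeboncoeur \cite{Akyildiz} calibrate a generative prior from indirect data, and list identifiability among the open directions. For \emph{linear} forward maps the matter is understood. By the Cram\'er--Wold theorem, one random linear functional per task determines the prior, provided all functionals can occur \cite{Beran,Tachella}.

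The second line studies uniqueness for nonlinear problems, whose model case is the Calder\'on problem \cite{Calderon}. A conductivity is determined by its whole Dirichlet-to-Neumann map \cite{SU,Novikov,Nachman96,Bukhgeim}, and can be estimated from noisy observations of that map \cite{AN}. Accordingly, the law of the whole map determines the law of a random coefficient \cite{Carstea}; see \cite{Caro} for a related result in scattering. This presupposes that each body undergoes arbitrarily many experiments. Finitely many experiments suffice if the conductivity lies in a known finite-dimensional family \cite{AS}. For a family of dimension $k$, one can use $2k+1$ random scalar measurements \cite{APSS}, even with a single random input \cite{Single}. In these results the number of measurements per body grows with the dimension of the family.

Neither line covers a population of infinite dimension in which each body is measured a bounded number of times. Such a dataset does not determine its own coefficient. The Cram\'er--Wold theorem does not apply either, because an experiment evaluates only a rank-one functional of the Dirichlet-to-Neumann map. Finally, the classical uniqueness proofs use inputs tuned to the unknown conductivity, whereas in a population the input is chosen independently of the body.

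\subsection{Our contribution}

We show that the prior is nevertheless determined, by the smallest possible number of measurements. To our knowledge, this is the first identification theorem for an infinite-dimensional prior in the Calder\'on problem with a bounded number of measurements per body. The results are as follows.

\begin{enumerate}
\item In every dimension $d\ge2$, the law of one noisy scalar measurement, together with its random experiment, determines the law of the conductivity (Theorem \ref{thm:main}). Input and output may be confined to arbitrary open patches of the boundary. For point masses the statement reduces to the classical uniqueness theorem for our class of conductivities.
\item We show that this is a property of the design and of the continuum equation. With the fixed source and point measurements of \cite{Jia}, and also for large resistor networks, no fixed number of measurements identifies the prior (Propositions \ref{prop:darcy} and \ref{prop:matrix}). The positive result rests on a general principle that gives access to tuned inputs at the price of a determinant (Theorem \ref{thm:transfer}).
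\item With one measurement per task, the hyper-posterior of \cite{Jia}, taken with data-independent base priors, is uniformly consistent over all priors on the class. Its mean squared error is $O(1/n)$ in regular parametric families. The resulting posterior on a new task converges to the oracle posterior (Theorem \ref{thm:learn} and Corollary \ref{cor:new}).
\end{enumerate}

Section \ref{sec:theory} sets up the problem, describes the two obstructions and gives the general principle. Section \ref{sec:pde} contains the main theorem and the estimates behind it. Section \ref{sec:alg} treats learning, and Section \ref{sec:end} lists what remains open. All proofs are in the Appendix.

\section{Identification Theory of Prior Measures}\label{sec:theory}

This section collects the results that do not depend on the special solutions of the Calder\'on problem.

\subsection{Bayesian formulation}

Let $\cU$ be a compact metric space of parameters, $\cX$ a separable metric space of experiments, and $\cG:\cU\times\cX\to\R$ a continuous forward map. As in \cite{Jia}, the unobserved parameters $u_1,\dots,u_n$ are drawn from an \emph{environment} $\sE\in\mathcal P(\cU)$. Task $i$ produces the dataset $S_i=\{(\sx_{ij},\sy_{ij})\}_{j=1}^m$, where
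\begin{equation}\label{eq:model}
\sy_{ij}=\cG(u_i,\sx_{ij})+\varepsilon_{ij},\qquad \sx_{ij}\sim\mathbb D_1,\qquad \varepsilon_{ij}\sim\mathcal N(0,\varsigma^2).
\end{equation}
All the $u_i$, $\sx_{ij}$ and $\varepsilon_{ij}$ are independent, and $\varsigma>0$ is known. The number $m$ stays fixed as $n\to\infty$. With $\varphi$ the noise density, the evidence of a prior $\PP$ is
\[
Z(S,\PP):=\int_{\cU}\prod_{j=1}^m\varphi\big(\sy_j-\cG(u,\sx_j)\big)\,\PP(du).
\]
It is the density of $S$ with respect to $(\mathbb D_1\otimes d\sy)^m$ when $\PP$ is the environment. We use the same formula for signed measures. The prior is \emph{identifiable} if $\PP\mapsto Z(\cdot,\PP)$ is injective on $\mathcal P(\cU)$.

\subsection{Two obstructions}

We begin with the design used in the Darcy flow experiments of \cite{Jia}.

\begin{proposition}\label{prop:darcy}
Let $\Omega\subset\R^d$ be a smooth bounded domain, and let $F\in C^\infty(\overline\Omega)$ be nonnegative and nonzero. For $\sx\in\Omega$ put $\cG(u,\sx)=w(\sx)$, where $-\nabla\cdot(e^u\nabla w)=F$ in $\Omega$ and $w=0$ on $\partial\Omega$. For every $m$, every neighborhood of $0$ in $C^\infty(\overline\Omega)$ carries two priors with disjoint finite supports and the same evidence.
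\end{proposition}

The two priors give mutually singular posteriors on every new dataset, and no number of historical tasks distinguishes them. This does not contradict the numerical findings of \cite{Jia}, which concern particular environments. It suggests that the input should vary between tasks. The next result shows that for a general linear response even this is not enough.

\begin{proposition}\label{prop:matrix}
Let $\cU$ be a closed ball in the space of real symmetric $N\times N$ matrices, and let $\cG(A,(f,g))=g^TAf$. If $2m<N$, the prior is not identifiable, whatever the design $\mathbb D_1$.
\end{proposition}

\begin{remark}
Proposition \ref{prop:matrix} is an instance of a known construction \cite{BMR}; see \cite{Masten} for a similar obstruction in econometrics. It applies to the discrete Calder\'on problem. For a critical well-connected circular planar network with one boundary node grounded, the conductances correspond diffeomorphically to an open set of symmetric response matrices \cite{CIM}. Each network is thus determined by its response, but a population of large networks is not determined by $m$ measurements of each.
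\end{remark}

\subsection{General theory}

Let $\cK$ be a compact metric space, $\cH$ a real separable Hilbert space, and $q\mapsto A_q$ a norm-continuous map from $\cK$ to the bounded operators on $\cH$. We call a finite signed Borel measure $\sigma$ on $\cK$ \emph{invisible} for $(A_q)$ if
\[
\int_{\cK}\ip{A_qf}{g}^k\,\sigma(dq)=0\qquad\text{for all }f,g\in\cH,\ k=0,1,2,\dots
\]
By uniqueness of characteristic functionals, this holds exactly when the image of $\sigma$ under $q\mapsto A_qf$ is zero for every $f\in\cH$. Throughout, $\ip{\cdot}{\cdot}$ is extended \emph{bilinearly} to the complexification $\cH_\C$. Since the integrals above are polynomials in $(f,g)$, an invisible measure also satisfies
\begin{equation}\label{eq:exp}
\int_{\cK}\exp\ip{A_qf}{g}\,\sigma(dq)=0\qquad\text{for all }f,g\in\cH_\C .
\end{equation}

\begin{theorem}\label{thm:transfer}
Let $J$ be a trace-class operator on $\cH$ such that $I+JA_q$ is invertible for every $q\in\cK$. If $\sigma$ is invisible for $(A_q)$, then $|\det(I+JA_q)|^{-1}\sigma(dq)$ is invisible for $\big(A_q(I+JA_q)^{-1}\big)$.
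\end{theorem}

\begin{remark}
The new operator is the response to the input $(I+JA_q)^{-1}f$, which depends on the unknown $q$. We cannot apply this input, but we can recognize from the output when it happens to have been applied. Integrating over all inputs and keeping these events produces the Jacobian, as in the Kac--Rice formula \cite{AW}.
\end{remark}

\section{Identifying Priors for Inverse Problems}\label{sec:pde}

We now turn to the Calder\'on problem, which is also the problem of Darcy flow driven from the boundary.

\subsection{Assumptions and main result}

For $f\in H^{1/2}(\partial\Omega)$ let $w$ solve $\nabla\cdot(e^u\nabla w)=0$ in $\Omega$ with $w=f$ on $\partial\Omega$. An experiment $\sx=(f,g)$ applies the voltage $f$ and records one weighted average of the current,
\begin{equation}\label{eq:forward}
\cG(u,\sx):=\int_{\partial\Omega}g\,e^u\partial_\nu w .
\end{equation}

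\begin{assumption}\label{ass}
Let $d\ge2$.
\begin{enumerate}
\item $\Omega\subset\R^d$ and $D$ are smooth bounded domains, $\overline D\subset\Omega$, and $\Omega\setminus\overline D$ is connected.
\item $\cU$ consists of the real functions $u$ on $\R^d$ that vanish outside $D$ and satisfy $\|u\|_{W^{3,\infty}}\le R$ if $d\le3$, or $\|u\|_{C^k}\le R_k$ for all $k$ if $d\ge4$. The finite constants $R$ and $R_k$ are arbitrary. We give $\cU$ the supremum norm, which makes it compact.
\item $\Gamma_1,\Gamma_2\subset\partial\Omega$ are nonempty open sets, $\cX_i$ is the closure of $C_c^\infty(\Gamma_i)$ in $H^{1/2}(\partial\Omega)$, and $\cX=\cX_1\times\cX_2$. The support of $\mathbb D_1$ is bounded and has nonempty interior in $\cX$.
\end{enumerate}
\end{assumption}

For example, $\mathbb D_1$ may be a nondegenerate Gaussian measure conditioned on a ball.

\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:model}, \eqref{eq:forward} under Assumption \ref{ass}, with any $m\ge1$. If $\sigma$ is a finite signed Borel measure on $\cU$ and $Z(\cdot,\sigma)=0$ almost everywhere, then $\sigma=0$. In particular, the law of a single pair $(\sx,\sy)$ determines the environment $\sE$ among all probability measures on $\cU$.
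\end{theorem}

\begin{remark}
No smallness of the conductivities is required, and the coordinates of $u$ may depend on each other arbitrarily. An environment of bounded support is also assumed in \cite{Jia}. Any known noise law can replace the Gaussian one in the last assertion, because the proof uses its characteristic function only near the origin.
\end{remark}

To apply Theorem \ref{thm:transfer}, we pass to the potential $q=\frac12\Delta u+\frac14|\nabla u|^2$. Let $\cK\subset C(\overline D)$ be the set of potentials arising from $\cU$. They vanish outside $D$, are uniformly Lipschitz, and are bounded in every $C^k$ when $d\ge4$. Let $\cH$ be the closure in $L^2(D)$ of the real functions harmonic in $\Omega$, and let $\Pi$ be the orthogonal projection onto $\cH$.

A \emph{Green kernel} is a real $G\in L^1_{\rm loc}(\Omega\times\Omega)$ with $-\Delta_xG=-\Delta_yG=\delta(x-y)$. The same letter denotes its integral operator on $L^2(D)$. We write $G_\Omega$ for the Dirichlet Green kernel, and we set
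\[
T_G(q):=q(I+Gq)^{-1},\qquad T_\Omega:=T_{G_\Omega}.
\]
For $\det$ and the regularized determinant $\dett$ we refer to \cite{Simon}.

\begin{lemma}\label{lem:reduce}
The map $u\mapsto q$ is a homeomorphism from $\cU$ onto $\cK$, and $I+G_\Omega q$ is invertible for every $q\in\cK$. Let $G$ be a Green kernel such that $I+Gq$ is invertible for every $q\in\cK$. Then $J:=G-G_\Omega$ is smooth on $\Omega\times\Omega$, the function $L(q):=\ln|\det(I+JT_\Omega(q))|$ is continuous on $\cK$, and the following hold.
\begin{enumerate}
\item If $Z(\cdot,\sigma)=0$ almost everywhere and $\sigma$ is regarded as a measure on $\cK$, then $e^{-L}\sigma$ is invisible for $(\Pi T_G(q)\Pi)$.
\item If $d\le3$, then
\begin{equation}\label{eq:L}
L(q)=\int_DJ(x,x)q(x)\,dx+\ln|\dett(I+Gq)|-\ln|\dett(I+G_\Omega q)| .
\end{equation}
\end{enumerate}
\end{lemma}

For Faddeev's kernel, inverting $I+JT_\Omega$ amounts to solving the boundary integral equation of Nachman and Novikov \cite{Nachman88,Novikov}. Determinant identities for changes of boundary condition appear in \cite{GMZ}.

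\subsection{Planar and higher-dimensional problems}

We use families $G_\tau$, $\tau\to\infty$, along which $T_{G_\tau}(q)$ approaches multiplication by $q$ after conjugation with an exponential weight. We write $T_\tau$, $J_\tau$ and $L_\tau$ for the associated objects. The difficulty is that $L_\tau$ diverges. We must cancel its divergent part using the response to one input, and the way to do so depends on the dimension.

In the plane, identified with $\C$, we use the real part of Bukhgeim's kernel \cite{Bukhgeim}.

\begin{lemma}\label{lem:plane}
Let $d=2$. Let $Y\subset D$ be a finite set, possibly empty, and let $\Phi$ be a polynomial with $\Phi'(z)=\prod_{y\in Y}(z-y)$. There are Green kernels $G_\tau$ such that $K_\tau:=e^{-\tau\re\Phi}G_\tau e^{\tau\re\Phi}$ has Hilbert--Schmidt norm $O(\tau^{-1/10})$ on $L^2(D)$, and
\[
J_\tau(z,z)=-\frac1{2\pi}\ln\big(\tau|\Phi'(z)|\big)+\rho(z)+o(1)\qquad\text{in }L^1(D).
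\]
The bounded function $\rho$ does not depend on $Y$.
\end{lemma}

Here the determinant itself carries the information. After the divergence is removed, $e^{-L_\tau}$ converges to a fixed weight times $\prod_{y\in Y}\exp\big(\frac1{2\pi}\int q(z)\ln|z-y|\,dz\big)$. These products generate an algebra that separates potentials.

For $d\ge3$ write $x=(x_1,x')$ and $e_\eta(x):=\exp(|\eta|x_1+i\eta\cdot x')$ for $\eta\in\R^{d-1}$. Both $e_\eta$ and $e_\eta^{-1}$ are harmonic. With $\mathsf N$ the Newtonian kernel and $c_d:=\frac12(2\pi)^{1-d}$, Faddeev's kernel \cite{Faddeev} is
\begin{equation}\label{eq:fad}
G_\tau(x,y):=\mathsf N(x-y)-c_d\int_{|\eta|<\tau}\frac{e_\eta(x)}{e_\eta(y)}\,\frac{d\eta}{|\eta|}.
\end{equation}
Fix a ball $B\supset\overline\Omega$ centered at the origin. The operator norm bound in the next lemma is classical \cite{SU}.

\begin{lemma}\label{lem:fad}
Let $d\ge3$. Then $G_\tau$ is a Green kernel, and $K_\tau:=e^{-\tau x_1}G_\tau e^{\tau x_1}$ is a convolution with symbol $(|\xi|^2-\tau^2-2i\tau\xi_1)^{-1}$. Its norm on $L^2(B)$ is $O(1/\tau)$. If $d=3$, its Hilbert--Schmidt norm on $L^2(B)$ tends to zero, and $J_\tau(x,x)=-\tau/(4\pi)+\rho(x)$ with $\rho\in C(\overline D)$ independent of $\tau$.
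\end{lemma}

For $d=3$ the divergent part of $L_\tau$ is therefore a multiple of $\int q$, and a single exponential solution cancels it. In higher dimensions it has further terms, nonlinear in $q$. We recover all of them from one input with a sparse set of frequencies, in the spirit of operator sampling \cite{PW}.

\begin{lemma}\label{lem:high}
Let $d\ge4$. There are real functions $P_\tau,L_*\in C(\cK)$ and inputs $f_\tau\in\cH$ such that, as $\tau\to\infty$:
\begin{enumerate}
\item $L_\tau=P_\tau+L_*+O(1/\tau)$ uniformly on $\cK$;
\item $\|q_1-q_2\|_\infty+|P_\tau(q_1)-P_\tau(q_2)|\to0$, uniformly over all pairs $q_1,q_2\in\cK$ with $\Pi T_\tau(q_1)f_\tau=\Pi T_\tau(q_2)f_\tau$.
\end{enumerate}
\end{lemma}

\section{Learning Algorithms}\label{sec:alg}

We now deduce guarantees for prior learning. Let $\theta\mapsto\PP^\theta\in\mathcal P(\cU)$ be a family of priors, $\sP$ a hyper-prior on the index set $\Theta$, and $\alpha\in(0,1)$. The hyper-posterior and the learned prior are
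\begin{equation}\label{eq:hyper}
\frac{d\sQ_n}{d\sP}(\theta)\propto\prod_{i=1}^nZ(S_i,\PP^\theta)^\alpha,\qquad \widehat\PP_n:=\int_\Theta\PP^\theta\,\sQ_n(d\theta).
\end{equation}
For data-independent base priors, the hyper-posterior of \cite[Theorem 4.1]{Jia}, with the tuning used in the experiments there, is \eqref{eq:hyper} with $\alpha=1/(m+1)$. Let $W_1$ be the Wasserstein distance on $\mathcal P(\cU)$ induced by the supremum norm.

\begin{theorem}\label{thm:learn}
Let Assumption \ref{ass} hold, and fix $m\ge1$.
\begin{enumerate}
\item Let $\Theta=\mathcal P(\cU)$ and $\PP^\theta=\theta$, and let $\sP$ charge every nonempty open set. Then
\[
\sup_{\sE\in\mathcal P(\cU)}\E\int W_1(\PP^\theta,\sE)^2\,\sQ_n(d\theta)\longrightarrow0 .
\]
\item Let $\Theta\subset\R^p$ be compact and convex with nonempty interior, and let $\sP$ have a density bounded above and away from zero. Suppose that $\theta\mapsto\PP^\theta$ is injective and continuously differentiable in total variation, with everywhere injective derivative. Then there is $C<\infty$ such that, whenever $\sE=\PP^{\theta_0}$ with $\theta_0\in\Theta$,
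\[
\E\int|\theta-\theta_0|^2\,\sQ_n(d\theta)\le C/n .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part 1 applies to a Dirichlet process whose base measure has full support. The hypotheses of part 2 concern only the family of priors, and do not involve the PDE. They hold for minimal exponential families with bounded statistics. An example is a Gaussian measure conditioned on $\cU$, in which finitely many Karhunen--Lo\`eve means and variances are learned. Each draw from such a prior is still infinite-dimensional.
\end{remark}

The learned prior may be used with a different experiment. Let a new task $u'\sim\sE$ produce $S'=(\sx',\sy')$, where $\sy'=\cG'(u',\sx')+\varepsilon'\in\R^{m'}$. Here $u'$, the design $\sx'$, the nondegenerate Gaussian noise $\varepsilon'$ and the historical data are independent. Suppose that $\cG'$ is bounded, and Lipschitz in $u$, uniformly in $\sx'$. Write $\QQ(S',\PP)$ for the posterior under the prior $\PP$, and $\bar u(S',\PP)$ for its mean.

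\begin{corollary}\label{cor:new}
Both $\E\,W_1\big(\QQ(S',\widehat\PP_n),\QQ(S',\sE)\big)^2$ and the excess risk
\[
\E\|\bar u(S',\widehat\PP_n)-u'\|_{L^2(\Omega)}^2-\inf_{\hat u}\E\|\hat u(S')-u'\|_{L^2(\Omega)}^2
\]
tend to zero uniformly in $\sE$ in case 1 of Theorem \ref{thm:learn}, and are $O(1/n)$ in case 2. The infimum is over all measurable rules, including those that depend on $\sE$.
\end{corollary}

The infimum includes every rule built from a data-dependent prior. The new experiment may consist of any number of measurements of type \eqref{eq:forward}. By standard elliptic estimates, it may also be the experiment of Proposition \ref{prop:darcy}.

\section{Concluding Remarks}\label{sec:end}

The number of measurements needed to learn a prior need not grow with the complexity of the coefficient. For the Calder\'on problem one measurement per task is enough if the input is randomized, while Darcy flow with a fixed source does not identify the prior from any fixed number.

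Several questions remain open. We have not treated environments of unbounded support, discontinuous conductivities, or conductivities that are unknown at the boundary. We give no rate in the fully nonparametric case. Any such rate must be slow, since estimating a single conductivity is already logarithmically hard \cite{AN}. The constant in the parametric bound depends on the family and may be large, and we make no claim about the cost of computing \eqref{eq:hyper}.

\appendix
\section{Proof Details}

Unless stated otherwise, all estimates are uniform in $q\in\cK$, and $\tau$ is large. Constants $c,C$ may change from line to line.

\subsection*{Proof of Proposition \ref{prop:darcy} (Fixed Source)}

Let $w_0$ be the solution for $u=0$. By the maximum principle and Hopf's lemma, $w_0>0$ in $\Omega$, and $w_0$ has no critical point in the collar $\{0\le w_0\le c\}$ if $c$ is small. Choose nonzero functions $\phi_0,\dots,\phi_m\in C_c^\infty(\{0<w_0<c\})$ with disjoint supports. For $I\subset\{0,\dots,m\}$ put $w_I=w_0+\epsilon\sum_{i\in I}\phi_i$.

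For small $\epsilon>0$, the flow lines of $-\nabla w_I$ run from $\{w_0=c\}$ to $\partial\Omega$ and fill the collar. Along them solve
\[
\nabla w_I\cdot\nabla a_I+a_I\Delta w_I=-F,\qquad a_I=1\ \text{ on }\{w_0=c\}.
\]
Near the initial surface $w_I=w_0$, so $a_I=1$ there, and we extend $a_I$ by $1$ to the rest of $\Omega$. As $\epsilon\to0$ we have $a_I\to1$ in $C^\infty(\overline\Omega)$. Hence $u_I=\ln a_I$ lies in the prescribed neighborhood and has the solution $w_I$. The $u_I$ are distinct because the $w_I$ are.

Take the uniform laws on $\{u_I:|I|\text{ even}\}$ and on $\{u_I:|I|\text{ odd}\}$. Any $m$ points miss the support of some $\phi_i$. Adding or removing $i$ is a bijection between even and odd sets that preserves the values of $w_I$ at these points. The two evidences therefore coincide. \qed

\subsection*{Proof of Proposition \ref{prop:matrix} (Random Matrices)}

Take a nonzero real test function $\phi$ supported in the interior of $\cU$. Let $\psi$ be obtained by applying to $\phi$ the real constant-coefficient differential operator whose symbol is a nonzero multiple of $\det M$. Then $\psi\ne0$, and $\int\psi(A)e^{i\tr(AM)}dA=0$ for every singular symmetric matrix $M$. The case $M=0$ shows that $\psi^+$ and $\psi^-$ have the same mass. After normalization they define distinct priors. Under both, the vector $(g_j^TAf_j)_{j\le m}$ has the same characteristic function, because $M=\frac12\sum_jt_j(f_jg_j^T+g_jf_j^T)$ has rank at most $2m<N$. \qed

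\subsection*{Proof of Theorem \ref{thm:transfer} (Tuned Inputs)}

\textbf{Step 1 (Finite rank).} Let $J=\sum_{i=1}^N\ip{\cdot}{g_i}f_i$, and fix $f,g\in\cH$ and $k\ge0$. For $t\in\R^N$ put $f^t=f-\sum_it_if_i$. Let $\rho_\epsilon$ be a smooth compactly supported approximate identity on $\R^N$. For each $t$, the image of $\sigma$ under $q\mapsto A_qf^t$ is zero, so
\begin{equation}\label{eq:KR}
\int_\cK\rho_\epsilon\Big(t-\big(\ip{A_qf^t}{g_i}\big)_{i\le N}\Big)\ip{A_qf^t}{g}^k\,\sigma(dq)=0 .
\end{equation}
The argument of $\rho_\epsilon$ equals $(I+M_q)t-b_q$, where $(M_q)_{ij}=\ip{A_qf_j}{g_i}$ and $(b_q)_i=\ip{A_qf}{g_i}$. We have $\det(I+M_q)=\det(I+JA_q)\ne0$, and $(I+M_q)^{-1}$ is bounded on the compact set $\cK$. At the zero $t(q)$ of this argument, $f^{t(q)}=f-JA_qf^{t(q)}$, that is, $f^{t(q)}=(I+JA_q)^{-1}f$.

Integrate \eqref{eq:KR} over $t$, apply Fubini's theorem, substitute $s=(I+M_q)t-b_q$, and let $\epsilon\to0$. This gives
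\begin{equation}\label{eq:KR2}
\int_\cK\ip{A_q(I+JA_q)^{-1}f}{g}^k\,\frac{\sigma(dq)}{|\det(I+JA_q)|}=0 .
\end{equation}

\textbf{Step 2 (Trace class).} Choose finite-rank operators $J_N\to J$ in trace norm. By compactness of $\cK$, the operators $I+J_NA_q$ are eventually invertible for all $q$. Their inverses and determinants converge uniformly in $q$, so \eqref{eq:KR2} passes to the limit. \qed

\subsection*{Proof of Lemma \ref{lem:reduce} (Reduction to Green Kernels)}

\textbf{Step 1 (Liouville transformation).} The substitution $v=e^{u/2}w$ turns the conductivity equation into $(-\Delta+q)v=0$, and changes nothing near $\partial\Omega$. The Dirichlet problem for $-\Delta+q$ is thus uniquely solvable, and $e^{u/2}$ is its solution with boundary value $1$. Hence $u\mapsto q$ is injective. It is continuous because uniform and $C^2$ convergence agree on $\cU$. As $\cU$ is compact, it is a homeomorphism onto $\cK$.

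If $(I+G_\Omega q)\phi=0$ in $L^2(D)$, then $-G_\Omega(q\phi)$, considered on all of $\Omega$, solves the homogeneous Dirichlet problem. So $\phi=0$, and $I+G_\Omega q$ is invertible by the Fredholm alternative. Put $A_q=\Pi T_\Omega(q)\Pi$, and let $h_f$ be the harmonic extension of $f$. Since $v=(I+G_\Omega q)^{-1}h_f$ on $D$, Green's formula gives
\begin{equation}\label{eq:aless}
\cG(u,(f,g))-\cG(0,(f,g))=\int_Dq\,v\,h_g=\ip{A_qh_f}{h_g}.
\end{equation}

\textbf{Step 2 (Invisibility for $A_q$).} Suppose $Z(\cdot,\sigma)=0$. Integrate out all measurements but the first, and take the Fourier transform in $\sy$. For $\mathbb D_1$-almost every $\sx$ we get $\int e^{it\cG(u,\sx)}\sigma(du)=0$ for all $t$. By \eqref{eq:aless}, $\int\ip{A_qh_f}{h_g}^k\sigma(dq)=0$ for almost every $(f,g)$ and all $k$. This expression is a continuous polynomial on $\cX$. It vanishes on the support of $\mathbb D_1$, which contains an open set, and hence on all of $\cX$.

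It remains to see that $\{h_f:f\in\cX_i\}$ is dense in $\cH$. We use a Runge argument, as in \cite{AU}. Let $\phi\in\cH$ be orthogonal to this set, and let $v=G_\Omega\phi$ on $\Omega$. Then $v=\partial_\nu v=0$ on $\Gamma_i$, and $v$ is harmonic in the connected set $\Omega\setminus\overline D$. By unique continuation $v$ vanishes there. So $\phi=-\Delta v$ with $v$ compactly supported in $\Omega$. It follows that $\phi$ is orthogonal to all functions harmonic in $\Omega$, and $\phi=0$. Thus $\sigma$ is invisible for $(A_q)$.

\textbf{Step 3 (Change of kernel).} The kernel $J$ is harmonic in each variable, hence smooth by Weyl's lemma. It is therefore trace class on $L^2(D)$, with $J=\Pi J\Pi$ and $\tr(Jq)=\int_DJ(x,x)q(x)\,dx$. We have
\begin{equation}\label{eq:factor}
I+Gq=(I+JT_\Omega)(I+G_\Omega q),\qquad\text{so that}\qquad T_G=T_\Omega(I+JT_\Omega)^{-1}.
\end{equation}
The operator $I+JT_\Omega$ is invertible, and its restriction to $\cH$ is $I+JA_q$. The two operators have the same nonzero determinant, which is continuous in $q$. Hence $\Pi T_G\Pi=A_q(I+JA_q)^{-1}$ on $\cH$, and part 1 follows from Theorem \ref{thm:transfer}.

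For $d\le3$ the operator $G_\Omega$ is Hilbert--Schmidt. If $X$ is trace class and $X'$ is Hilbert--Schmidt, the product formula for $\dett$ \cite[Chapter 9]{Simon} reads
\[
\dett\big((I+X)(I+X')\big)=\det(I+X)\,\dett(I+X')\,e^{-\tr(X(I+X'))}.
\]
Take $X=JT_\Omega$ and $X'=G_\Omega q$. Then $X(I+X')=Jq$, and \eqref{eq:L} follows. \qed

\subsection*{Proof of Lemma \ref{lem:plane} (Kernels in the Plane)}

Fix $\chi\in C_c^\infty(\C;[0,1])$ equal to $1$ near $\overline\Omega$, independently of $Y$. Let $\psi=\im\Phi$, and let $d\xi$ denote area measure. For $z\ne w$ in $\Omega$ and $\tau\ge0$ define
\[
k_\tau(z,w)=\frac1{4\pi^2}\int\frac{\chi(\xi)e^{2i\tau\psi(\xi)}}{(\bar\xi-\bar z)(\xi-w)}\,d\xi,\qquad E_\tau(z,w)=e^{\tau(\overline{\Phi(z)}-\Phi(w))}k_\tau(z,w),\qquad G_\tau=\re E_\tau .
\]
The Cauchy--Pompeiu formula gives
\[
\partial_zE_\tau=-\frac{e^{\tau(\Phi(z)-\Phi(w))}}{4\pi(z-w)},\qquad \partial_{\bar w}E_\tau=\frac{e^{\tau(\overline{\Phi(z)}-\overline{\Phi(w)})}}{4\pi(\bar z-\bar w)}.
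\]
Since $\Delta=4\partial\bar\partial$, it follows that $G_\tau$ is a Green kernel.

The zeros of $\Phi'$ are simple, so $|\nabla\psi|=|\Phi'|\ge c\operatorname{dist}(\cdot,Y)$ on the support of $\chi$. (If $Y$ is empty, then $|\nabla\psi|=1$ and the cutoffs around $Y$ below are omitted.) Let $a$ be a smooth amplitude that is supported there and vanishes within distance $\delta\le1$ of $Y$. One integration by parts gives
\begin{equation}\label{eq:ibp}
\Big|\int a\,e^{2i\tau\psi}\Big|\le\frac C\tau\big(\delta^{-1}\|\nabla a\|_{L^1}+\delta^{-2}\|a\|_{L^1}\big).
\end{equation}

\textbf{Step 1 (Hilbert--Schmidt norm).} We have $|K_\tau(z,w)|\le|k_\tau(z,w)|$. Split the integral defining $k_\tau$ with a smooth cutoff at distance of order $\delta=\tau^{-1/5}$ from $Y\cup\{z,w\}$. By \eqref{eq:ibp}, the outer part is $O(\tau^{-1}\delta^{-4})=O(\tau^{-1/5})$.

The inner part is an integral over a set of area $O(\delta^2)$. Since
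\[
\frac1{|\xi-z||\xi-w|}\le\frac1{|z-w|}\Big(\frac1{|\xi-z|}+\frac1{|\xi-w|}\Big),
\]
it is at most $C\delta/|z-w|$. It is also at most $C(1+|\ln|z-w||)$. The geometric mean of these two bounds has norm $O(\delta^{1/2})=O(\tau^{-1/10})$ in $L^2(D\times D)$.

\textbf{Step 2 (The diagonal).} We can write
\[
E_\tau(z,w)=\frac{e^{\tau(\Phi(z)-\Phi(w))}}{4\pi^2}\int\frac{\chi(\xi)e^{2i\tau(\psi(\xi)-\psi(z))}}{(\bar\xi-\bar z)(\xi-w)}\,d\xi .
\]
Subtract $E_0$ and let $w\to z$. The exponential prefactor is $1+O(|z-w|)$, and the Cauchy transform of a bounded function of compact support is continuous. Hence
\[
J_\tau(z,z)=J_0(z,z)-\frac{I_\tau(z)}{4\pi^2},\qquad I_\tau(z):=\int\chi(\xi)\frac{1-\cos\big(2\tau(\psi(\xi)-\psi(z))\big)}{|\xi-z|^2}\,d\xi ,
\]
where $J_0=\re E_0-G_\Omega$ does not depend on $Y$.

Put $\epsilon=\tau^{-1/10}$ and $r=\tau^{-3/4}$. Since $0\le I_\tau\le C\ln\tau$ and $\ln|\Phi'|$ is integrable, the points within distance $3\epsilon$ of $Y$ contribute $o(1)$ in $L^1(D)$. Let $z\in D$ be any other point. Fix a smooth cutoff $\vartheta$ on $[0,\infty)$, equal to $1$ near $0$ and supported in $[0,1]$. With $\vartheta_r(\xi)=\vartheta(|\xi-z|/r)$, split $\chi=\vartheta_r+(\chi-\vartheta_r)$.

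In the part containing $\vartheta_r$, linearizing $\psi$ at $z$ causes an error $O(\tau r^2)=o(1)$. What remains is $F(2\tau r|\Phi'(z)|)$, where
\[
F(s)=\int_{\R^2}\vartheta(|v|/s)\frac{1-\cos v_1}{|v|^2}\,dv,\qquad sF'(s)=-\int_{\R^2}\frac{\vartheta'(|v|)}{|v|}(1-\cos sv_1)\,dv=2\pi+O(1/s).
\]
Thus $F(s)=2\pi\ln s+c_0+O(1/s)$, and in our case $s\ge c\tau r\epsilon\to\infty$.

The non-oscillatory term of the other part is $\int(\chi-\vartheta_r)|\xi-z|^{-2}d\xi=2\pi\ln(1/r)+\rho_1(z)$. Here $\rho_1$ is bounded and independent of $r$ and $Y$. In the oscillatory term, smoothly remove discs of radius of order $\delta=\epsilon^2$ around $Y$. They contribute $O(\epsilon^4\epsilon^{-2})$. By \eqref{eq:ibp}, the rest is
\[
O\big(\tau^{-1}(\epsilon^{-2}r^{-1}+\epsilon^{-4}\ln\tau)\big)=O(\tau^{-1/20}).
\]
Altogether $I_\tau(z)=2\pi\ln(2\tau|\Phi'(z)|)+c_0+\rho_1(z)+o(1)$, uniformly in such $z$. \qed

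\subsection*{Proof of Lemma \ref{lem:fad} (Faddeev's Kernel)}

The integral in \eqref{eq:fad} is harmonic in $x$ and in $y$. It is real because $\overline{e_\eta}=e_{-\eta}$. So $G_\tau$ is a Green kernel. With $r=|\eta|$ and $t=x_1-y_1$, the Fourier transform of the kernel of $K_\tau$ in $x'-y'$ is
\[
k(t,\eta)=\frac{e^{-\tau t}}{2r}\big(e^{-r|t|}-1_{\{r<\tau\}}e^{rt}\big).
\]
Its Fourier transform in $t$ is the stated symbol. For $r\ge\tau$ we have $|k|\le e^{-(r-\tau)|t|}/(2r)$. For $r<\tau$, the function $k$ vanishes when $t<0$, and $|k|\le e^{-(\tau-r)t}\min\{t,1/(2r)\}$ when $t>0$. Treating $r<\tau/2$ and $r\ge\tau/2$ separately, we obtain in all cases
\[
|k(t,\eta)|\le\frac{2}{\max\{r,\tau\}}\,e^{-|r-\tau||t|/2}.
\]
Plancherel's theorem in $x'$ now gives the norm bound on any slab $|x_1|\le C$. For $d=3$ it also bounds the squared Hilbert--Schmidt norm on $L^2(B)$ by
\[
C\int_0^\infty\frac{r\,dr}{\max\{r,\tau\}^2(1+|r-\tau|)}=O\Big(\frac{\ln\tau}\tau\Big).
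\]
Finally $c_3\int_{|\eta|<\tau}|\eta|^{-1}d\eta=\tau/(4\pi)$, and $\rho$ is the diagonal of the smooth kernel $\mathsf N-G_\Omega$. \qed

\subsection*{Proof of Lemma \ref{lem:high} (The Divergent Part in Higher Dimensions)}

We write $O(\tau^{-\infty})$ for a quantity that is $O(\tau^{-k})$ for every $k$. We use the interpolation inequality
\begin{equation}\label{eq:interp}
\|F\|_{C^j}\le C\|F\|_\infty^{1-j/k}\|F\|_{C^k}^{j/k},\qquad 0\le j\le k,
\end{equation}
on a fixed compact manifold with boundary. Fix $\tau_0\ge1$ such that $\|K_\tau\|\,\|q\|_\infty\le\frac12$ for all $\tau\ge\tau_0$ and $q\in\cK$.

\textbf{Step 1 (Regularity).} Let $H^k_D$ be the space of functions in $H^k(\R^d)$ that vanish outside $D$. The convolution $K_{\tau,\eta}=e^{-i\eta\cdot x'}K_\tau e^{i\eta\cdot x'}$ has the same norm on $L^2(B)$ as $K_\tau$, and it commutes with derivatives. By the Leibniz rule, $(qK_{\tau,\eta})^j$ has norm at most $C_k(1+j)^k2^{-j}$ on $H^k_D$. Summing the Neumann series, we get
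\begin{equation}\label{eq:reg}
\|(I+qK_{\tau,\eta})^{-1}\|_{H^k_D\to H^k_D}\le C_k\qquad(\tau\ge\tau_0,\ \eta\in\R^{d-1}).
\end{equation}

\textbf{Step 2 (Expansion of $L_\tau$).} By \eqref{eq:factor}, for $r,\tau\ge\tau_0$,
\begin{equation}\label{eq:incr}
L_r-L_\tau=\ln\big|\det\big(I+(G_r-G_\tau)T_\tau\big)\big| .
\end{equation}
Differentiating with the help of \eqref{eq:fad} gives $\partial_\tau L_\tau(q)=\tau^{d-3}a_q(1/\tau)$, where
\[
a_q(1/\tau):=-c_d\int_{\mathbb S^{d-2}}\ip{T_\tau(q)e_{\tau\omega}}{e_{\tau\omega}^{-1}}\,d\omega
\]
is real. We claim that every derivative of $a_q$ is bounded on $(0,1/\tau_0]$, uniformly in $q$.

Put $h=1/\tau$ and $g_h=K_{\tau,\tau\omega}$, and identify $\omega$ with $(0,\omega)\in\R^d$. The integrand above equals $\int\phi_h$, where $\phi_h=(I+qg_h)^{-1}q$. For smooth $\phi$ vanishing outside $D$,
\[
g_h\phi(x)=\frac1{(2\pi)^d}\int\frac{\hat\phi(\xi)e^{ix\cdot\xi}}{|\xi|^2+2h^{-1}(\omega\cdot\xi-i\xi_1)}\,d\xi .
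\]
We first show that each derivative of this function in $(h,x)$ is bounded on $(0,1/\tau_0]\times B$ by a Sobolev norm of $\phi$, uniformly in $\omega$. Split the integral with $\beta(h\xi)$, where $\beta$ is a smooth cutoff equal to $1$ near $0$ and supported in a small ball.

In the outer part substitute $y=h\xi$. Up to a constant factor it becomes
\[
h^{2-d}\int(1-\beta(y))\frac{\hat\phi(y/h)e^{ix\cdot y/h}}{|y|^2+2\omega\cdot y-2iy_1}\,dy .
\]
The denominator does not depend on $h$. Its real and imaginary parts have independent gradients on its zero set, so its reciprocal is locally integrable. As $\hat\phi$ and its derivatives decay rapidly and $|y|\ge c$, all derivatives of this part are bounded.

In the inner part use the map $\kappa(y)=y+\frac12|y|^2\omega$, which is a diffeomorphism near $0$. Substitute $v=\kappa(h\xi)/h$. The denominator becomes $2h^{-1}(\omega\cdot v-iv_1)$, and $(\omega\cdot v-iv_1)^{-1}$ is locally integrable and independent of $h$. Moreover
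\[
\xi=\int_0^1D\kappa^{-1}(shv)\,v\,ds,
\]
so $|\xi|\asymp|v|$ and $|\partial_h^j\xi|\le C_j|v|^{j+1}$. The $h$-derivatives of the Jacobian and of the cutoff also grow at most polynomially in $v$. The decay of $\hat\phi$ again bounds all derivatives.

Now differentiate $(I+qg_h)\phi_h=q$ to obtain
\[
\partial_h^j\phi_h=-(I+qg_h)^{-1}\sum_{i=1}^j\binom ji\,q\,(\partial_h^ig_h)\,\partial_h^{j-i}\phi_h .
\]
By \eqref{eq:reg} and induction on $j$, each $\partial_h^j\phi_h$ is bounded in every $H^k_D$. This proves the claim.

Thus $a_q$ extends smoothly to $[0,1/\tau_0]$. It depends continuously on $q$ for each $h>0$. By the uniform bounds and \eqref{eq:interp}, the coefficients $a_q^{(k)}(0)$ are continuous in $q$. Define
\[
P_\tau(q):=\sum_{k=0}^{d-2}\frac{a_q^{(k)}(0)}{k!}\int_{\tau_0}^\tau r^{d-3-k}\,dr .
\]
Taylor's formula gives $\partial_\tau(L_\tau-P_\tau)=O(\tau^{-2})$, and part 1 follows.

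\textbf{Step 3 (One input determines a shell of frequencies).} On $\Sigma_\tau=\{\eta:\tau\le|\eta|\le\tau+1\}$ define
\[
M_q(\eta,\eta'):=\ip{T_\tau(q)e_\eta}{e_{\eta'}^{-1}} .
\]
With $s=|\eta|-\tau$ and $s'=|\eta'|-\tau$, this is the integral of $e^{-s'x_1+i(\eta-\eta')\cdot x'}$ against $(I+qK_{\tau,\eta})^{-1}(qe^{sx_1})$. Hence, by \eqref{eq:reg} and Lemma \ref{lem:fad},
\begin{equation}\label{eq:decay}
|M_q(\eta,\eta')|\le C_k(1+|\eta-\eta'|)^{-k},\qquad M_q(\eta,\eta')=\int q\,e_\eta e_{\eta'}^{-1}+O(1/\tau).
\end{equation}

Let $O\in SO(d-1)$ act on $x'$. The kernel $G_\tau$ is invariant under these rotations, so $M_q(O\eta,O\eta')=M_{q\circ O}(\eta,\eta')$, with the operators now taken on $L^2(B)$. The map $O\mapsto q\circ O\in L^\infty(B)$ has bounded derivatives of all orders. So does the map $q\mapsto q(I+K_\tau q)^{-1}$ at the points $q\circ O$, uniformly in $\tau$. Fix $\omega_0\in\mathbb S^{d-2}$. It follows that
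\begin{equation}\label{eq:F}
F_{q,\eta'}(O,s):=M_q\big((\tau+s)O\omega_0,\,O\eta'\big)=\big\langle(q\circ O)\big(I+K_\tau(q\circ O)\big)^{-1}e^{sx_1+i(\tau+s)\omega_0\cdot x'},\,e^{\tau x_1}e_{\eta'}^{-1}\big\rangle
\end{equation}
is bounded in every $C^k(SO(d-1)\times[0,1])$, uniformly in $\tau$, $q$ and $\eta'\in\Sigma_\tau$.

Put $\delta=\tau^{-1/4}$, and take a maximal $4\delta$-separated set in the projective space $\mathbb S^{d-2}/\pm$. From each of its points draw a geodesic arc, and mark on it the directions $\omega_j$ at distances $j\delta^2$, for integers $0\le j\le1/\delta$. Let $X_\tau\subset\Sigma_\tau$ consist of all the resulting points $\pm(\tau+j\delta)\omega_j$. This set is symmetric, is $c\tau^{1/2}$-separated, and has at most $C\tau^d$ elements. The pairs $(\eta/|\eta|,|\eta|-\tau)$ with $\eta\in X_\tau$ are $C\delta$-dense in $\mathbb S^{d-2}\times[0,1]$. We take as input the real harmonic function
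\[
f_\tau:=\sum_{\eta\in X_\tau}e_\eta .
\]

Suppose that $\Pi T_\tau(q_1)f_\tau=\Pi T_\tau(q_2)f_\tau$, and let $M=M_{q_1}-M_{q_2}$. Then $\sum_{\eta\in X_\tau}M(\eta,\eta')=0$ for every $\eta'\in\Sigma_\tau$. By \eqref{eq:decay} and separation, all terms of this sum but at most one are $O(\tau^{-\infty})$. Hence all of them are.

Consequently $F=F_{q_1,\eta'}-F_{q_2,\eta'}$ is $O(\tau^{-\infty})$ on the $C\delta$-dense set where $(\tau+s)O\omega_0\in X_\tau$. By \eqref{eq:interp} and the bounds on \eqref{eq:F}, for every $k$,
\[
\|F\|_\infty\le O(\tau^{-\infty})+C\delta\|F\|_{C^1}\le O(\tau^{-\infty})+C_k\delta\|F\|_\infty^{1-1/k}.
\]
So $\|F\|_\infty\le O(\tau^{-\infty})+C_k\delta^k$ for every $k$. Since $\eta'$ is arbitrary, we conclude that
\begin{equation}\label{eq:shell}
\sup_{\Sigma_\tau\times\Sigma_\tau}|M_{q_1}-M_{q_2}|=O(\tau^{-\infty}).
\end{equation}

\textbf{Step 4 (The shell determines $q$).} Consider pairs $(q_1,q_2)$ as in Step 3 along a sequence $\tau\to\infty$, and let $p$ be any uniform limit point of $q_1-q_2$. Given $s\in(0,1)$ and $|\xi'|\ge1$, choose $\omega\in\mathbb S^{d-2}$ with $\omega\cdot\xi'=s$. Take $\eta'=\tau\omega$ and $\eta=\tau\omega+\xi'$, so that $|\eta|=\tau+s+O(1/\tau)$. By \eqref{eq:decay} and \eqref{eq:shell}, $\int p\,e^{sx_1+i\xi'\cdot x'}dx=0$. This integral is entire in $(s,\xi')$, so $p=0$. Compactness of $\cK$ gives $\|q_1-q_2\|_\infty\to0$ uniformly over such pairs.

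\textbf{Step 5 (The shell determines $P_\tau$).} For $s\in[0,1]$ let $X_q=(G_{\tau+s}-G_\tau)T_\tau(q)$. After conjugation by $e^{\tau x_1}$, it has norm $O(1/\tau)$ by Lemma \ref{lem:fad}, and trace norm $O(\tau^{d-3})$ by \eqref{eq:fad}. Thus \eqref{eq:incr} gives, for every fixed $N$,
\[
L_{\tau+s}(q)-L_\tau(q)=\sum_{j=1}^N\frac{(-1)^{j-1}}{j}\tr X_q^j+O(\tau^{d-3-N}).
\]
With cyclic indices,
\[
\tr X_q^j=(-c_d)^j\int_{\{\tau<|\eta_i|<\tau+s\}}\prod_{i=1}^jM_q(\eta_{i+1},\eta_i)\frac{d\eta_i}{|\eta_i|} .
\]
By \eqref{eq:shell}, each of these traces differs by $O(\tau^{-\infty})$ between $q_1$ and $q_2$. As $N$ is arbitrary, the function $b=a_{q_1}-a_{q_2}$ satisfies
\[
\int_\tau^{\tau+s}r^{d-3}b(1/r)\,dr=O(\tau^{-\infty}),\qquad 0\le s\le1 .
\]
By Step 2, every $s$-derivative of the left side is $O(\tau^{d-3})$. By \eqref{eq:interp}, every such derivative is therefore $O(\tau^{-\infty})$. Hence $b^{(k)}(1/\tau)=O(\tau^{-\infty})$ for each $k$. Taylor expansion at $1/\tau$ to arbitrarily high order gives $b^{(k)}(0)=O(\tau^{-\infty})$. Thus $P_\tau(q_1)-P_\tau(q_2)=O(\tau^{-\infty})$, which completes part 2. \qed

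\subsection*{Proof of Theorem \ref{thm:main} (Identification from One Measurement)}

Let $Z(\cdot,\sigma)=0$, and regard $\sigma$ as a measure on $\cK$. For the kernels of Lemmas \ref{lem:plane} and \ref{lem:fad}, the operator $I+G_\tau q$ is conjugate to $I+K_\tau q$. It is therefore invertible for large $\tau$. By Lemma \ref{lem:reduce}, $e^{-L_\tau}\sigma$ is invisible for $(\Pi T_\tau\Pi)$. In particular, by \eqref{eq:exp},
\begin{equation}\label{eq:master}
\int_\cK\exp\big(\ip{T_\tau(q)f}{g}-L_\tau(q)\big)\,\sigma(dq)=0\qquad\text{for all }f,g\in\cH_\C .
\end{equation}
For $d\le3$ we also have $\dett(I+G_\tau q)=\dett(I+K_\tau q)\to1$. In these dimensions put
\[
W(q):=|\dett(I+G_\Omega q)|\exp\Big(-\int\rho\,q\Big),
\]
with $\rho$ taken from the corresponding lemma. This function is continuous and positive on $\cK$.

\textbf{Case 1: $d=2$.} Let $V_y(q)=\exp\big(\frac1{2\pi}\int q(z)\ln|z-y|\,dz\big)$. For a finite set $Y\subset D$, formula \eqref{eq:L} and Lemma \ref{lem:plane} give
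\[
e^{-L_\tau(q)}=\exp\Big(\frac{\ln\tau}{2\pi}\int q\Big)\,W(q)\prod_{y\in Y}V_y(q)\,\big(1+o(1)\big).
\]
They also give
\[
\ip{T_\tau e^{\tau\Phi}}{e^{-\tau\Phi}}=\ip{q(I+K_\tau q)^{-1}e^{i\tau\im\Phi}}{e^{-i\tau\im\Phi}}=\int q+O(\tau^{-1/10}).
\]
Take $f=e^{\tau\Phi}$ and $g=-\frac{\ln\tau}{2\pi}e^{-\tau\Phi}$ in \eqref{eq:master}. The divergent factors cancel, and in the limit
\[
\int_\cK\prod_{y\in Y}V_y(q)\,W(q)\,\sigma(dq)=0 .
\]
The weight $W$ does not depend on $Y$. Since $y\mapsto V_y\in C(\cK)$ is continuous, the identity extends to products with repeated points. So $W\sigma$ annihilates the unital algebra generated by the $V_y$, $y\in D$. This algebra separates the points of $\cK$, because $\Delta_y\ln V_y(q)=q(y)$. The Stone--Weierstrass theorem gives $W\sigma=0$, and hence $\sigma=0$.

\textbf{Case 2: $d=3$.} By \eqref{eq:L} and Lemma \ref{lem:fad},
\[
e^{-L_\tau(q)}=\exp\Big(\frac\tau{4\pi}\int q\Big)\,W(q)\,\big(1+o(1)\big).
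\]
Fix $\omega_0\in\mathbb S^1$ and define
\[
R_\tau(q):=\frac\tau{4\pi}\Big(\int q-\ip{T_\tau e_{\tau\omega_0}}{e_{\tau\omega_0}^{-1}}\Big)=\frac1{4\pi}\big\langle q(I+K_\tau q)^{-1}\,\tau K_\tau\,q\,e^{i\tau\omega_0\cdot x'},\,e^{-i\tau\omega_0\cdot x'}\big\rangle .
\]
These functions are uniformly bounded and uniformly Lipschitz on $\cK$. By the Arzel\`a--Ascoli theorem, $R_\tau\to R_\infty$ uniformly along some sequence $\tau\to\infty$, which we now fix.

For $\omega\in\mathbb S^1$ let $\mathsf n=(1,i\omega)$. Let $\mathcal B_\omega$ be the span of the functions $e^{\xi\cdot x}$ with $\xi\in\C^3$ and $\xi\cdot\mathsf n=0$. For such $\xi$, the function $\exp((-\tau\mathsf n+\xi+\kappa\bar{\mathsf n})\cdot x)$ is harmonic when $\kappa=\xi\cdot\xi/(4\tau-2\xi\cdot\bar{\mathsf n})$, and this $\kappa$ is $O(1/\tau)$. So for each $b\in\mathcal B_\omega$ there is an entire harmonic function equal to $e_{\tau\omega}^{-1}(b+O(1/\tau))$ on $D$.

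Take distinct $\omega_1,\dots,\omega_N\ne\omega_0$ and $b_j\in\mathcal B_{\omega_j}$, with corresponding harmonic functions $v_j$. Put $b_0=1$ and $v_0=e_{\tau\omega_0}^{-1}$. For $0\le i,j\le N$,
\[
\ip{T_\tau e_{\tau\omega_i}}{v_j}=\int q\,b_j\,e^{\sqrt{-1}\,\tau(\omega_i-\omega_j)\cdot x'}+O(1/\tau)=\delta_{ij}\int q\,b_j+O(1/\tau).
\]
For $i\ne j$ we integrated by parts once, using that $q$ is Lipschitz with compact support. Now choose
\[
f=e_{\tau\omega_0}+\tau^{-1/2}\sum_{j=1}^Ne_{\tau\omega_j},\qquad g=-\frac\tau{4\pi}v_0+\tau^{1/2}\sum_{j=1}^Nv_j .
\]
With $b=b_1+\dots+b_N$, we obtain
\[
\ip{T_\tau f}{g}+\frac\tau{4\pi}\int q=R_\tau(q)+\int q\,b+O(\tau^{-1/2}).
\]
Passing to the limit in \eqref{eq:master} gives
\begin{equation}\label{eq:three}
\int_\cK e^{\int qb}\,e^{R_\infty(q)}W(q)\,\sigma(dq)=0\qquad\text{for all }b\in\mathcal B:=\sum_{\omega\ne\omega_0}\mathcal B_\omega .
\end{equation}

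The space $\mathcal B$ is dense in $C(\overline D;\C)$. This is the injectivity of an exponential ray transform, as used in \cite{DKSU}, and it has a short proof. Suppose a complex measure on $\overline D$ annihilates $\mathcal B$, and let $F$ be its entire Laplace transform. For real $\xi'\ne0$ we have $F(-i\omega\cdot\xi',\xi')=0$ for all $\omega\ne\omega_0$. Thus $F(\cdot,\xi')$ vanishes on a segment, and so $F=0$.

Hence \eqref{eq:three} holds for all continuous $b$. The functions $e^{\int qb}$ with real $b$ span a unital algebra that separates the points of $\cK$. The weight $e^{R_\infty}W$ never vanishes, so $\sigma=0$.

\textbf{Case 3: $d\ge4$.} Let $\pi_\tau(q)=\Pi T_\tau(q)f_\tau$, with $f_\tau$ from Lemma \ref{lem:high}. By invisibility, the image of $e^{-L_\tau}\sigma$ under $\pi_\tau$ is zero. For a real function $\phi\in C(\cK)$ define, on the compact set $\pi_\tau(\cK)$,
\[
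\Psi_\tau(y):=\min\{\phi(q)+P_\tau(q):\pi_\tau(q)=y\}.
\]
This function is bounded and lower semicontinuous, so $\int e^{\Psi_\tau\circ\pi_\tau-L_\tau}d\sigma=0$. By Lemma \ref{lem:high}, $\Psi_\tau\circ\pi_\tau-L_\tau\to\phi-L_*$ uniformly. Hence $\int e^{\phi-L_*}d\sigma=0$ for every $\phi$. Thus $\sigma$ annihilates all positive continuous functions, and $\sigma=0$. \qed

\subsection*{Proof of Theorem \ref{thm:learn} (Convergence of the Hyper-Posterior)}

\textbf{Step 1 (Likelihood bounds).} The standard energy estimate shows that $\cG$ is bounded, and Lipschitz in $u$, uniformly on the support of $\mathbb D_1$. Let $\Lambda_u(S)$ be the likelihood of $u$ divided by the density of pure noise, and write $\sy=(\sy_1,\dots,\sy_m)$. Then
\begin{equation}\label{eq:lik}
\Lambda_u(S),\quad 1/\Lambda_u(S),\quad \operatorname{Lip}\big(u\mapsto\Lambda_u(S)\big)\ \le\ e^{C(1+|\sy|)} .
\end{equation}
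Write $p_\theta=Z(\cdot,\PP^\theta)$ and $p_0=Z(\cdot,\sE)$. By \eqref{eq:lik} and the Gaussian tails of the noise,
\[
\kappa(\theta):=D_{\rm KL}(p_0\|p_\theta)\le\int\frac{(p_0-p_\theta)^2}{p_\theta}\le C\,W_1(\PP^\theta,\sE)^2 .
\]
In particular, the evidence is continuous from $(\mathcal P(\cU),W_1)$ to $L^1$. Pinsker's inequality for R\'enyi divergences \cite[Theorem 31]{vEH} gives
\[
r(\theta):=-\ln\int p_\theta^\alpha p_0^{1-\alpha}\ge\tfrac12\alpha(1-\alpha)\|p_\theta-p_0\|_{L^1}^2 .
\]

\textbf{Step 2 (Oracle inequality).} This step is a standard argument for tempered posteriors \cite{Zhang,BPY}. Let $\ell_n(\theta)=\alpha\sum_i\ln(p_\theta/p_0)(S_i)$, so that $\E e^{\ell_n}=e^{-nr}$ and $\E\ell_n=-\alpha n\kappa$. By Jensen's inequality,
\[
\frac n2\int r\,d\sQ_n\le\ln\int e^{nr/2+\ell_n}d\sP-\ln\int e^{\ell_n}d\sP .
\]
Take expectations, using the concavity of the logarithm in the first term and the convexity of $\ell\mapsto\ln\int e^\ell d\sP$ in the second. This yields
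\begin{equation}\label{eq:oracle}
\frac n2\,\E\int r\,d\sQ_n\le\ln\int e^{-nr/2}d\sP-\ln\int e^{-\alpha n\kappa}d\sP .
\end{equation}

\textbf{Step 3 (Nonparametric case).} The space $(\mathcal P(\cU),W_1)$ is compact. So for each $\epsilon>0$, all its balls of radius $\epsilon$ have $\sP$-mass at least some $c_\epsilon>0$. The right side of \eqref{eq:oracle} is then at most $Cn\epsilon^2-\ln c_\epsilon$. Hence $\E\int\|p_\theta-p_0\|_{L^1}^2d\sQ_n\to0$ uniformly in $\sE$.

By Theorem \ref{thm:main}, the evidence is a continuous injection on a compact space, so its inverse is uniformly continuous. Therefore $W_1(\PP^\theta,\sE)^2\le\epsilon+C_\epsilon\|p_\theta-p_0\|_{L^1}^2$ for every $\epsilon>0$. This proves part 1.

\textbf{Step 4 (Parametric case).} We claim that $\|p_\theta-p_{\theta'}\|_{L^1}\ge c|\theta-\theta'|$ on $\Theta$. Otherwise there are convergent sequences $\theta_k\ne\theta_k'$ along which the ratio of $\|p_{\theta_k}-p_{\theta_k'}\|_{L^1}$ to $|\theta_k-\theta_k'|$ tends to zero. By Theorem \ref{thm:main} and injectivity of the family, they have the same limit. Along a subsequence, $(\PP^{\theta_k}-\PP^{\theta_k'})/|\theta_k-\theta_k'|$ converges in total variation to a directional derivative $\sigma\ne0$. Then $Z(\cdot,\sigma)=0$, which contradicts Theorem \ref{thm:main}.

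Thus $r(\theta)\ge c|\theta-\theta_0|^2$, while Step 1 gives $\kappa(\theta)\le C|\theta-\theta_0|^2$. The first integral on the right of \eqref{eq:oracle} is at most $Cn^{-p/2}$. By convexity of $\Theta$, the second is at least $cn^{-p/2}$. The right side is therefore bounded, and part 2 follows. \qed

\subsection*{Proof of Corollary \ref{cor:new} (Risk on a New Task)}

The bounds \eqref{eq:lik} also hold for the new experiment. For a $1$-Lipschitz function $\phi$ on $\cU$ with $\phi(0)=0$, apply them to the numerator and denominator of
\[
\int\phi\,d\QQ(S',\PP)=\frac{\int\phi(u)\Lambda_u(S')\,\PP(du)}{\int\Lambda_u(S')\,\PP(du)} .
\]
Kantorovich duality then gives the stability estimate (compare \cite{Sprungk})
\[
W_1\big(\QQ(S',\widehat\PP_n),\QQ(S',\sE)\big)\le e^{C(1+|\sy'|)}\,W_1(\widehat\PP_n,\sE).
\]
The two factors on the right are independent, and the first has a bounded second moment. By convexity, $W_1(\widehat\PP_n,\sE)^2\le\int W_1(\PP^\theta,\sE)^2d\sQ_n$. In case 2 we also have $W_1(\PP^\theta,\PP^{\theta_0})\le C|\theta-\theta_0|$. Theorem \ref{thm:learn} now gives the first assertion.

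The infimum in the excess risk is attained by $\bar u(S',\sE)$. By orthogonality, the excess risk equals $\E\|\bar u(S',\widehat\PP_n)-\bar u(S',\sE)\|_{L^2(\Omega)}^2$. This is at most $|\Omega|$ times the quantity just bounded. \qed

\end{document}
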